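\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\bf The smoothed running time of minimax clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax clustering, due to Mak and Joseph, builds an $n$-point space-filling design from $N$ sample points in $\R^p$ by running Lloyd's algorithm with $q$-th powers of distances in place of squares. For $q>2$, the known bounds on its number of iterations are exponential in $n$. We prove a polynomial bound for uniform samples from a convex region, for scrambled Sobol' points, and for small random perturbations of arbitrary points. With probability at least $1-\beta$, the algorithm stops within $(qNpL/\beta)^{O(q)}$ iterations from every initial design of every size, where $L$ measures how concentrated each sample point is. For fixed $q$, every moment of the iteration count is polynomial as well. We also construct samples showing that the exponent $O(q)$ is optimal up to a constant factor. Earlier smoothed analyses of Lloyd's algorithm use the formula for a cluster mean, whereas the centers here are only defined implicitly. Finally, we reduce the dependence on $N$ of the work per iteration from $N^{3/2}$ to $N$.
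\end{abstract}

\section{Introduction}

A \emph{minimax design} places $n$ points in a region $\mathcal X\subseteq\R^p$ so that no location in $\mathcal X$ is far from all of them \citep{JMY}. Such designs are used to plan computer experiments and to position sensors. \citet{MJ} proposed computing them by \emph{minimax clustering}. The region is replaced by $N$ sample points, the largest distance is replaced by a sum of $q$-th powers of distances (they recommend $q=10$), and this sum is decreased by the two alternating steps of Lloyd's algorithm.

Their main convergence result (Theorem 3 in their paper) makes three assertions. The algorithm stops within $N^n$ iterations; one iteration costs $O(N^{3/2}p\sqrt{q-1}\log(1/\epsilon_{in}))$ when $n\le\sqrt N$, where $\epsilon_{in}$ is an inner tolerance; and with exact updates the output is locally optimal. The first assertion is the obstacle to a useful guarantee. Mak and Joseph point out the difficulty of bounding the iteration count, and use the cost of one iteration as a proxy for the total.

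For $q=2$ the algorithm is k-means. It needs exponentially many iterations in the worst case \citep{Vat}, but \citet{AMR} showed that it needs polynomially many in expectation after a Gaussian perturbation of the data. To our knowledge, no such result was available for any $q>2$. In this paper we prove one for every real $q\ge2$, under a sampling model that covers the random point sets used in design. We also determine how the exponent of the high-probability bound grows with $q$: it is linear, and cannot be smaller.

Section 2 describes the algorithm, earlier results and the sampling model. Section 3 states the new results, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{Background and motivation}

Throughout, $q\ge 2$ is real, $|\cdot|$ is the Euclidean norm, and the sample $y_1,\dots,y_N$ is scaled to lie in the ball $\B=\{x\in\R^p:|x|\le1/2\}$.

\begin{definition}[\citealp{MJ}]
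The $C_q$-center $\cen(A)$ of a nonempty set $A\subseteq\{1,\dots,N\}$ is the minimizer of $\psi_A(c)=\sum_{j\in A}|y_j-c|^q$.
\end{definition}

This center is unique and lies in the convex hull of its points \citep[Theorem 1]{MJ}. Minimax clustering seeks a design $c_1,\dots,c_n$ with a small value of
\begin{equation}\label{eq:obj}
\sum_{j=1}^N\min_a|y_j-c_a|^q .
\end{equation}
It starts from any distinct design points and repeats two steps until the first changes nothing:
\begin{enumerate}
\item[(a)] Assign each sample point to a nearest design point.
\item[(b)] Move each design point to the $C_q$-center of its cluster.
\end{enumerate}
We fix two conventions. An assigned point changes cluster only if another design point is strictly nearer. A design point whose cluster becomes empty is discarded, as in \citet{AMR}. Let $T$ be the \emph{largest} number of iterations over all $n$ and all initial designs. In particular, the initial design may depend on the sample.

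\subsection{Existing bounds}

Worst-case bounds on $T$ rest on the fact that no partition is visited twice. The bound $N^n$ is derived in \citet{MJ} by counting assignments, although that count is in fact $n^N$. Counting only Voronoi partitions gives $N^{O(np)}$ \citep{IKI}. All of these are exponential in $n$.

For k-means on data perturbed by Gaussian noise of size $\sigma$, \citet{AV} obtained a bound polynomial in $N^n$ and $1/\sigma$, and \citet{MR09} replaced $N^n$ by $N^{\sqrt n}$. \citet{AMR} then proved the bound $O(N^{34}n^{34}p^8\sigma^{-6}\log^4N)$ on the expected number of iterations. \citet{MR13} extended the earlier bounds to Bregman divergences; see \citet{BLSS} for a survey.

In all of this work, the center of a cluster is its mean. The polynomial bound depends on this. If a cluster gains and loses different numbers of points and its mean barely moves, then the mean is close to an explicit linear combination of the exchanged points. For $q>2$, the exchanged points only impose a nonlinear equation on the center, and this equation may have many or degenerate solutions.

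\subsection{Motivating examples: random and scrambled samples}

\begin{definition}
Let $L\ge1$. A sample is \emph{$L$-regular} if its points are independent, lie in $\B$, and each $y_j$ has a density at most $Lf_j$, where $f_j$ is a probability density on $\R^p$ whose logarithm is $L$-Lipschitz.
\end{definition}

The uniform law on a convex body $\mathcal X\subseteq\B$ containing a ball of radius $r$ qualifies with $L=2p/r$. Indeed, the $t$-neighborhood of $\mathcal X$ has volume at most $(1+t/r)^p\vol\mathcal X$, so
\[
\int e^{-L\dist(x,\mathcal X)}\,dx\le \vol\mathcal X\int_0^\infty Le^{-Lt}e^{pt/r}\,dt=2\vol\mathcal X,
\]
and we may take $f_j\propto e^{-L\dist(\cdot,\mathcal X)}$. This gives three examples. The first is the independent uniform sample from which minimax clustering is derived. The second is an arbitrary point set in which each point is perturbed uniformly within a ball of radius $\sigma$, with $L=2p/\sigma$.

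The third is the set of the first $N$ Sobol' points under the nested uniform scrambling of \citet{Owen}. Let $h=\lceil\log_2N\rceil$. In each coordinate, these points have distinct strings of $h$ leading binary digits. Given the leading digits after scrambling, the points are therefore independent and uniform on cubes of side $2^{-h}$. After scaling into $\B$, the sample is conditionally $L$-regular with $L=8Np^{3/2}$, so the upper bounds below apply to it.

\section{Convergence results}

From here on we write $Q=10\,qNpL$.

\subsection{Computing $C_q$-centers}

We begin with the cost of step (b). For a cluster $A$ of $m$ points, let $D=\psi_A/(mq)$, the normalization used by \citet{MJ}. Start at the mean of the cluster. While $v=\nabla D(x)$ is nonzero, update
\begin{equation}\label{eq:step}
x\leftarrow x-\frac{1}{6q}\min\Big\{\frac{|v|}{S},\,|v|^{1/(q-1)}\Big\}\frac{v}{|v|},
\qquad S=\frac1m\sum_{j\in A}|y_j-x|^{q-2}.
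\end{equation}

\begin{proposition}\label{prop:work}
Each update \eqref{eq:step} multiplies $D(x)-\min D$ by at most $1-1/(24q)$. One iteration of minimax clustering with tolerance $\epsilon_{in}$ in $D$ therefore takes $O(Np\,(n+q\log(1/\epsilon_{in})))$ arithmetic operations, counting a power as one operation.
\end{proposition}

This is linear in $N$ and needs no restriction on $n$. When $n\le\sqrt N$ and $q\le N$, it is never larger in order than the earlier bound. The argument is elementary, and is modeled on iterative refinement for $\ell_q$-regression \citep{AKPS}.

\subsection{Running time of minimax clustering}

Our main result bounds the number of iterations.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $q\ge2$, every $L$-regular sample and every $0<\eps\le1/Q$,
\[
\PP\big(T>\eps^{-Cq}\big)\le\eps^{p}.
\]
In particular, for $0<\beta<1$, we have $T\le(Q/\beta)^{Cq}$ with probability at least $1-\beta$.
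\end{theorem}

The design size $n$ does not appear, and the dimension enters only polynomially. In low dimensions this tail is too heavy to control the expectation. A further argument removes that defect.

\begin{theorem}\label{thm:mom}
For every $q\ge2$ and $k\ge1$ there is a constant $C(q,k)$ such that every $L$-regular sample, in every dimension, satisfies $\E\,T^k\le Q^{C(q,k)}$.
\end{theorem}

Both theorems concern exact centers. The next statement allows inexact ones and gives the total running time.

\begin{corollary}\label{cor:total}
For an $L$-regular sample, almost surely every run of minimax clustering ends at a strict local minimizer of \eqref{eq:obj}. Moreover, there is a tolerance with $\log(1/\epsilon_{in})=O(q(N+p\log(Q/\beta)))$ for which the following holds with probability at least $1-2\beta$. From every initial design with $n\le N$, the algorithm using \eqref{eq:step} visits the same partitions as the exact algorithm, and its total work is $(Q/\beta)^{O(q)}$.
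\end{corollary}

The proof of Theorem \ref{thm:main} follows the outline of \citet{MR09} and \citet{AMR}. From them we take the union bound over graphs of exchanged points, the use of a separating hyperplane to keep centers apart, and the idea of finding a cluster that takes three distinct values. The main new ingredient is Lemma \ref{lem:pattern}, which replaces the formula for the mean. We show that, on average, few small balls cover all approximate solutions of the center equations. Within each ball we linearize, eliminate the centers, and find that many constraints on the sample remain.

\subsection{The dependence on $q$}

A larger $q$ approximates the minimax criterion better, so one would like a bound that is polynomial in $q$ as well. This is impossible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $q_0$ with the following property. For each $q\ge q_0$ there is a constant $C(q)$ such that, for every $m\ge1$, some set of $N\le C(q)m$ points in $\B\subset\R^{11}$ and some initial design of $m+1$ points require at least $2^m$ iterations. This remains true if each sample point is moved by at most $4000^{-m/q}/C(q)$. Consequently, there are $L$-regular samples, with $Q$ arbitrarily large, for which
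\[
T\ge Q^{q/12}\quad\text{with probability one.}
\]
\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:lower} show that the high-probability smoothed complexity of minimax clustering is $Q^{\Theta(q)}$ for $q\ge q_0$. As in \citet{Vat}, the construction is a chain of scaled gadgets, each of which runs the next one twice. The new feature is that consecutive gadgets differ in scale by only $1+O(1/q)$. This is possible because a $C_q$-center, unlike a mean, can be much easier to move in some directions than in others.

\section{Discussion}

For each fixed $q$, minimax clustering runs in polynomial time on random and scrambled samples, and the degree of the polynomial must grow with $q$ over the class of regular samples. We have not optimized the constant $C$, which is far too large to predict observed iteration counts. For $q=2$, we do not claim a better exponent than that of \citet{AMR}.

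Several questions remain. The upper bounds do not cover unscrambled Sobol' points, or the particle swarm extension of \citet{MJ}. We have not shown that the exponent in Theorem \ref{thm:mom} is linear in $q$. Lastly, the samples in Theorem \ref{thm:lower} are highly structured, and uniform samples may admit a better dependence on $q$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Let $g(u)=|u|^{q-2}u$. For $u\neq0$, its derivative is $|u|^{q-2}(I+(q-2)uu^T/|u|^2)$. Also,
\[
2\langle g(u)-g(v),u-v\rangle=(|u|^{q-2}+|v|^{q-2})|u-v|^2+(|u|^{q-2}-|v|^{q-2})(|u|^2-|v|^2).
\]
With $R=\max(|u|,|v|)$, these facts give
\begin{equation}\label{eq:g}
\begin{gathered}
\langle g(u)-g(v),u-v\rangle\ge\tfrac12R^{q-2}|u-v|^2\ge2^{1-q}|u-v|^q,\\
|g(u)-g(v)|\le(q-1)R^{q-2}|u-v|.
\end{gathered}
\end{equation}
Put $G_A(c)=\sum_{j\in A}g(y_j-c)=-\nabla\psi_A(c)/q$, which vanishes at $\cen(A)$. For $c\in\B$, \eqref{eq:g} yields
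\begin{gather}
\tfrac12\max_{j\in A}|y_j-c|^{q-2}\,|c-\cen(A)|\le|G_A(c)|\le qN|c-\cen(A)|,\label{eq:stab}\\
\psi_A(c)-\min\psi_A\ge2^{1-q}|A|\,|c-\cen(A)|^q,\label{eq:growth}
\end{gather}
the latter by integration along a segment.

\subsection*{Proof of Proposition \ref{prop:work}}

Let $t$ be the step length and $r=|x-\cen(A)|$. By \eqref{eq:g}, $|v|r\ge\max\{Sr^2/2,\,2^{1-q}r^q\}$, so $r\le12qt$. Convexity gives $D(x)-\min D\le12qt|v|$.

For $a\ge0$ we have $(a+t)^{q-2}\le ea^{q-2}+(qt)^{q-2}$, by considering whether $t\le a/(q-1)$. Along the step, the Hessian of $D$ therefore has norm at most $q(eS+(qt)^{q-2})$. Since $qtS\le|v|/6$ and $(qt)^{q-1}\le|v|/6$, the step decreases $D$ by at least $t|v|(1-(e+1)/12)\ge t|v|/2$. This proves the rate. The initial gap is at most $1$, an update costs $O(mp)$, the cluster sizes sum to $N$, and step (a) costs $O(Nnp)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

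Suppose a probability density on $\R^d$ has a $\Lambda$-Lipschitz logarithm on the ball of radius $1/\Lambda$ about $x$. Then the ball of radius $t$ about $x$ has probability at most $(e\Lambda t)^d$. For $t\le1/\Lambda$, this follows by dilating the smaller ball onto the larger one, and otherwise it is trivial. Conditioning on the component parallel to an affine subspace $V$ of codimension $d\ge1$, we obtain
\begin{equation}\label{eq:small}
\PP(\dist(y_j,V)\le t)\le(eL^2t)^d .
\end{equation}

\begin{lemma}\label{lem:center}
For fixed $A$ and $z$, we have $\PP(|\cen(A)-z|\le t)\le(Q^2t)^p$.
\end{lemma}

\begin{proof}
Fix $j\in A$ and condition on the other points. Let $y,y'$ be two values of $y_j$ for which $y_j$ is a farthest point from the center, and for which the centers $c,c'$ are within $t$ of $z$. Put $R=\max(|y-c|,|y'-c'|)$. Subtracting the two center equations and using \eqref{eq:g} gives
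\[
\tfrac12R^{q-2}|(y-c)-(y'-c')|\le N(q-1)R^{q-2}|c-c'|.
\]
Hence $|y-y'|\le2qN|c-c'|\le4qNt$, which also holds if $R=0$. By \eqref{eq:small} and a sum over $j$, the probability is at most $N(4eqNL^2t)^p\le(Q^2t)^p$.
\end{proof}

In particular, disjoint sets almost surely have distinct centers. Any two clusters of a partition produced by the algorithm are therefore weakly separated by a hyperplane, namely a bisector.

\begin{lemma}\label{lem:plane}
Let $\eps\le1/Q$, $\theta=\eps^8$ and $r\ge4p$. The probability that some $r$ sample points lie within $\theta$ of one hyperplane is at most $\eps^{2r}$.
\end{lemma}

\begin{proof}
Take $\theta$-nets for the unit normal and for the offset. The points then lie within $3\theta$ of one of at most $(3/\theta)^{p+1}\le(3/\theta)^{r/2}$ fixed hyperplanes. By \eqref{eq:small}, the probability is at most $N^r(3/\theta)^{r/2}(3eL^2\theta)^r\le(Q^2\sqrt\theta)^r$.
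\end{proof}

\paragraph{Patterns.}
Fix $0<\eta\le1/Q$. The letter $K$ denotes a quantity $\eta^{-O(q)}$ that may change from line to line. The implied constant is absolute, and $K$ absorbs fixed powers of $q,N,p,L$ and $2^q$. Let $0<\delta\le\eta^{C_0q}$, where $C_0$ is a sufficiently large absolute constant. No $K$ depends on $\delta$.

A \emph{pattern} is a directed multigraph without loops or isolated vertices, whose vertices are cluster labels in $\{1,\dots,N\}$ and whose edges are distinct sample indices. An edge $j$ from $a$ to $b$ records that $y_j$ passes from cluster $a$ to cluster $b$. There are at most $N^{3s}$ patterns with $s$ edges. Let $\sigma_{aj}$ be $1$ if $j$ enters $a$, $-1$ if $j$ leaves $a$, and $0$ otherwise. A pattern is \emph{critical} for the sample if there are points $c_a\in\B$, called a \emph{certificate}, such that
\begin{equation}\label{eq:crit}
\Big|\sum_j\sigma_{aj}\,g(y_j-c_a)\Big|\le\delta,\qquad
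\big||y_j-c_a|^2-|y_j-c_b|^2\big|\le\delta,\qquad |c_a-c_b|\ge\eta .
\end{equation}
The first condition is imposed at every vertex $a$, and the other two on every edge $j$ with ends $a,b$. The last two imply
\begin{equation}\label{eq:far}
|y_j-c_a|\ge\eta/3\quad\text{whenever $j$ is incident to $a$.}
\end{equation}
The first then shows that a critical pattern has no vertex of degree one.

\begin{lemma}\label{lem:select}
Consider a connected pattern with $s$ edges, at least three vertices and minimum degree at least two. One can choose ranks in $\{0,1,2\}$ for the vertices, a vertex set $U$, and for each $a\in U$ a \emph{control edge} $j(a)$ joining $a$ to a vertex of lower rank, so that the set $J$ of non-control edges with both ends in $U$ has $|J|\ge s/162$.
\end{lemma}

\begin{proof}
Choose the ranks independently and uniformly. Let $U$ consist of the vertices with a neighbor of lower rank, and choose each $j(a)$ uniformly among the eligible edges.

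Fix an edge $j$. One of its ends, say $b$, has a neighbor $v$ that is not an end of $j$. The other end $a$ has a second edge, leading either to $b$ or to some $v'\notin\{a,b\}$. With probability at least $1/81$, $a$ has rank $2$, $b$ has rank $1$, and $v$ and $v'$ (if present) have rank $0$. Then $a,b\in U$ and $j(b)\ne j$, while $j(a)\ne j$ with probability at least $1/2$. Thus $\E|J|\ge s/162$.
\end{proof}

The next lemma counts approximate solutions of a single center equation.

\begin{lemma}\label{lem:cover}
Let $2\le d\le N$. Fix signs $\sigma_i$ and points $x_1,\dots,x_{d-1}$ of norm at most $1$, with affine hull $V$. Let $y$ have a density with $L$-Lipschitz logarithm. For $|y|\le1$ put
\[
\mathcal S(y)=\Big\{c\in\B:\ |y-c|\ge\eta/4,\ \Big|g(y-c)+\sum_i\sigma_ig(x_i-c)\Big|\le\tau\Big\},
\]
and let $\mathcal S(y)$ be empty otherwise. For $\tau\le1/K$, the set $\mathcal S(y)$ can be covered by $\nu(y)$ balls of radius $K\tau$, where $\E\,\nu(y)\le K^p$. If $d\le p/2$, one can instead arrange that $\E[\nu(y)\mathbf 1\{\dist(y,V)\ge\eta/2\}]\le K^d$.
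\end{lemma}

\begin{proof}
By \eqref{eq:g},
\begin{equation}\label{eq:det}
c\in\mathcal S(y),\ c'\in\mathcal S(y')\quad\Longrightarrow\quad|y-y'|\le K(\tau+|c-c'|).
\end{equation}
Cover $\B$ by at most $(3/\tau)^p$ balls of radius $\tau$, and keep those that meet $\mathcal S(y)$. By \eqref{eq:det}, each is kept with probability at most $(K\tau)^p$. This proves the first claim.

For the second, let $h=\dim V\le d-2$, and let $x^\perp$ denote $x$ minus its projection onto $V$. Suppose $|y^\perp|\ge\eta/2$ and $c\in\mathcal S(y)$. Put $w=|y-c|^{q-2}\ge1/K$ and $W=w+\sum_i\sigma_i|x_i-c|^{q-2}$. The component of the equation normal to $V$ gives $|wy^\perp-Wc^\perp|\le\tau$. Since $|c^\perp|\le2$, we get $|W|\ge1/K$. So $c$ lies within $K\tau$ of the $(h+1)$-dimensional space $V+\R u$, where $u=y^\perp/|y^\perp|$.

Condition on $u$. All such $c$ are covered by at most $(5/\tau)^{h+1}$ fixed balls of radius $K\tau$, and we again keep those that meet $\mathcal S(y)$. On the half-space $V+\R_+u$, the conditional density of $y$ is proportional to its original density times $|y^\perp|^{p-h-1}$. Its logarithm is $(L+4p/\eta)$-Lipschitz where $|y^\perp|\ge\eta/4$. By \eqref{eq:det} and the estimate preceding \eqref{eq:small}, the probability that $|y^\perp|\ge\eta/2$ and a given ball is kept is at most $(K\tau)^{h+1}$.
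\end{proof}

Let $\mathcal G$ be the event that each sample point is at distance more than $\eta$ from the affine hull of every nonempty set of at most $p/2-1$ other sample points.

\begin{lemma}\label{lem:pattern}
Let $\mathcal E$ be the event that a given connected pattern with $s$ edges and at least three vertices is critical. Then
\[
\PP(\mathcal E\cap\mathcal G)\le(K\delta^{1/324})^s\qquad\text{and}\qquad\PP(\mathcal E)\le(K^p\delta^{1/324})^s .
\]
\end{lemma}

\begin{proof}
We may assume minimum degree at least two. Choose $U$, $j(a)$ and $J$ by Lemma \ref{lem:select}. The control edges are distinct, and $j(a)$ is incident to no vertex other than $a$ of rank at least that of $a$.

Only the $s$ points of the pattern matter, and we restrict $\mathcal G$ to them. Let $Z\subseteq\B^s$ be the event to be bounded, and put $\rho=\sqrt\delta$. Let $x$ have density $\prod_jf_j$, and let $\xi$ be independent and uniform on the ball of radius $\rho$ in $\R^{ps}$. The density of $x+\xi$ is at least $e^{-L\sqrt s\rho}\prod_jf_j$, so
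\begin{equation}\label{eq:split}
\PP(y\in Z)\le eL^s\,\PP(x+\xi\in Z).
\end{equation}

\emph{Localizing the certificate.} Suppose $y\in Z$ and $|y-x|\le\rho$, and let $c$ be a certificate for $y$. By \eqref{eq:g}, \eqref{eq:crit} and \eqref{eq:far}, each $c_a$ with $a\in U$ lies in the set $\mathcal S(x_{j(a)})$ of Lemma \ref{lem:cover}, formed from the other edges at $a$ with $\tau=K\rho$. Thus $(c_a)_{a\in U}$ lies in one of $\prod_{a\in U}\nu_a$ \emph{cells} determined by $x$, each a product of balls of radius $K\rho$.

The number $\nu_a$ depends only on the edges at $a$. Integrate first over the controls of rank-one vertices, and then over those of rank-two vertices. At its turn, each control occurs in only one remaining factor. Hence $\E\prod_a\nu_a\le K^{p|U|}\le K^{ps}$.

When $Z$ includes $\mathcal G$, we can do better. Let $a$ have degree $d_a\le p/2$. Let $\lambda_j$ be coefficients on its edges with sum zero and $\lambda_{j(a)}=1$. Applying $\mathcal G$ at the coefficient of largest absolute value gives
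\[
\Big|\sum_j\lambda_jx_j\Big|\ge(\eta-N\rho)\max_j|\lambda_j|\ge\eta/2.
\]
So we may include the indicator of Lemma \ref{lem:cover} in $\nu_a$, and this vertex contributes $K^{d_a}$. Every other vertex contributes $K^p\le K^{2d_a}$. In this case $\E\prod_a\nu_a\le K^{4s}$.

\emph{Eliminating the certificate.} Fix $x$ and a cell. Let $F(y,c)\in\R^{p|U|+|J|}$ list the vertex sums in \eqref{eq:crit} for $a\in U$ and the differences of squared distances for $j\in J$. It involves $c_a$ only for $a\in U$. Suppose $y,y^*\in Z$ are within $\rho$ of $x$ and have certificates $c,c^*$ in this cell. The two pairs are within $K\rho$ of each other. By \eqref{eq:far}, $F$ has second derivative at most $K$ on the segment between them. Since $|F|\le K\delta$ at both ends,
\begin{equation}\label{eq:lin}
|F_y(y-y^*)+F_c(c-c^*)|\le K\rho^2,
\end{equation}
where $F_y$ and $F_c$ are the partial derivatives at $(y^*,c^*)$.

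The map $F_y$ has a right inverse of norm at most $K$. To see this, we solve $F_yw=b$ in three rounds. The row for $j\in J$ involves only $w_j$ and has norm at least $2\eta$. Solve these rows first, and put $w_j=0$ on the other non-control edges. Next solve the rows of each rank-two vertex $a$ for $w_{j(a)}$, and then do the same for rank one. The block to be inverted is, up to sign, the derivative of $g$ at $y^*_{j(a)}-c^*_a$, whose eigenvalues are at least $(\eta/3)^{q-2}$. Solving for one variable affects no other row of the same or an earlier round, and each round increases norms by a factor of at most $K$.

The range of $F_c$ has dimension at most $p|U|$. Let $\Pi$ be the orthogonal projection onto a $|J|$-dimensional subspace orthogonal to that range. By \eqref{eq:lin} and the right inverse, $y-y^*$ lies within $K\rho^2$ of the kernel of $\Pi F_y$, which has codimension $|J|$. Fixing $y^*$, we conclude that all $y$ belonging to this cell lie within $K\rho^2$ of a single affine subspace of codimension $|J|$.

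A uniform point of a ball of radius $\rho$ in $\R^M$ lies within $t$ of a given affine subspace of codimension $d$ with probability at most $(Mt/\rho)^d$. This holds because the volumes of unit balls satisfy $\omega_{i-1}/\omega_i\le i/2$. Therefore
\[
\PP(x+\xi\in Z\mid x)\le(K\rho)^{|J|}\prod_{a\in U}\nu_a\le K^s\delta^{s/324}\prod_{a\in U}\nu_a .
\]
Taking expectations and using \eqref{eq:split} proves both bounds.
\end{proof}

The last lemma is deterministic. It is a version of the epoch lemma in the k-means analyses cited above.

\begin{lemma}\label{lem:epoch}
Let $P^0,P^1,P^2$ be consecutive partitions of a run, with no cluster discarded and $P^1\ne P^2$. Then for some label $a$, the sets $P^0_a,P^1_a,P^2_a$ are distinct.
\end{lemma}

\begin{proof}
Suppose not. Let $\Sigma$ be the set of labels whose clusters change in both steps, so that $P^2_a=P^0_a$ for $a\in\Sigma$. Put $I_t=\bigcup_{a\in\Sigma}P^t_a$. A point of $I_0$ that moves in the first step moves back in the second, so $I_2=I_0\subseteq I_1$.

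Using the centers of $P^t$, let $d_t(j)$ be the $q$-th power of the distance from $y_j$ to its own center. Let $\bar d_t(j)\le d_t(j)$ be the same quantity for its nearest center. Optimality of the centers gives
\[
\sum_{I_1}d_1\le\sum_{I_1}\bar d_0,\qquad
\sum_{I_0}\bar d_0\le\sum_{I_0}d_0=\sum_{I_0}d_2\le\sum_{I_0}\bar d_1 .
\]
A point $j\in I_1\setminus I_0$ moves in the second step to a cluster outside $\Sigma$. That cluster did not change in the first step, so $\bar d_0(j)\le\bar d_1(j)$. Altogether, $\sum_{I_1}d_1\le\sum_{I_1}\bar d_1$. Hence no point of $I_1$ moves in the second step, and since $I_2\subseteq I_1$, the set $\Sigma$ is empty.

A point that moves in the second step thus passes between two clusters whose centers did not change in the first. This contradicts its assignment in the first step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=\eps^8$, $\eta=\eps^{18}$, $\delta=\eta^{C_1q}$ and $\Delta=\delta^4$, where $C_1\ge C_0$ is a large absolute constant. Consider five events.
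\begin{enumerate}
\item[(E1)] No $4p$ sample points lie within $\theta$ of a hyperplane.
\item[(E2)] The event $\mathcal G$ holds.
\item[(E3)] $|\cen(A)-\cen(B)|>\theta$ for all disjoint nonempty $A,B$ with $|A|+|B|\le4p$.
\item[(E4)] No connected pattern with at least $4p$ edges is critical.
\item[(E5)] There is no $c\in\B$ with two signed sums $\sum_{j\in I}\pm g(y_j-c)$ and $\sum_{j\in I'}\pm g(y_j-c)$ of norm at most $\delta$, where $|I|,|I'|\le8p$ and some $i\in I\setminus I'$ and $i'\in I'\setminus I$ satisfy $|y_i-c|,|y_{i'}-c|\ge\eta/4$.
\end{enumerate}
By Lemma \ref{lem:plane}, \eqref{eq:small} and Lemma \ref{lem:center}, the first three fail with probabilities at most $\eps^{8p}$, $(NeL^2\eta)^{p/2}$ and $(2N+1)^{4p}(Q^2\theta)^p$. Each is at most $\eps^{2p}$.

The points of a critical pattern on two vertices lie within $\delta/\eta\le\theta$ of a bisector, so (E1) excludes such patterns with at least $4p$ edges. By Lemma \ref{lem:pattern}, the probability that (E1) and (E2) hold and (E4) fails is at most $\sum_{s\ge4p}(N^3K\delta^{1/324})^s\le\eps^{2p}$.

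For (E5), there are at most $K^p$ choices of sets, signs and indices, and $c$ lies in one of $(3/\delta)^p$ balls of radius $\delta$. Fix these choices and all points except $y_i$ and $y_{i'}$. By \eqref{eq:det}, each of these two independent points is confined to a fixed set of diameter $K\delta$. So (E5) fails with probability at most $K^p(3/\delta)^p(K\delta)^{2p}\le\eps^{2p}$.

All five events therefore hold with probability at least $1-5\eps^{2p}\ge1-\eps^p$. We assume them from now on. Note that (E3) keeps any two sample points more than $\theta$ apart.

\emph{Step 1: the centers of any partition of a run are more than $\eta$ apart.} Suppose clusters $A$ and $B$ have centers within $\eta$. Both centers are then within $\eta$ of a separating hyperplane. If $A$ is a singleton, put $A'=A$. Otherwise let $c=\cen(A)$ and $R=\max_{j\in A}|y_j-c|$, and put
\[
w_j=(|y_j-c|/R)^{q-2},\qquad A'=\{j\in A:w_j\ge\sqrt\eta\}.
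\]
Let $h_j\ge0$ and $h\in[0,\eta]$ be the heights of $y_j$ and $c$ above the hyperplane. The center equation gives $\sum_{j\in A}w_j(h_j-h)=0$, so $w_j(h_j-h)\le N\eta$ for each $j$. The points of $A'$ are thus within $\eta+N\sqrt\eta\le\theta$ of the hyperplane.

Moreover, $|G_{A'}(c)|\le N\sqrt\eta\,R^{q-2}$, and $A'$ contains a farthest point. By \eqref{eq:stab}, $|\cen(A')-c|\le2N\sqrt\eta$. Define $B'$ in the same way. Then $|A'|+|B'|<4p$ by (E1), while $|\cen(A')-\cen(B')|\le5N\sqrt\eta\le\theta$. This contradicts (E3).

\emph{Step 2: quiet iterations.} The potential $\Phi(P)=\sum_a\min\psi_{P_a}$ lies in $[0,N]$. Consider an iteration from $P$ to $P'\ne P$, and let $c_a=\cen(P_a)$. The decrease in $\Phi$ is a sum of a positive term $|y_j-c_a|^q-|y_j-c_b|^q$ for each point moving from $a$ to $b$, and a nonnegative term $\psi_{P'_a}(c_a)-\min\psi_{P'_a}$ for each remaining cluster. Call the iteration \emph{quiet} if it discards no cluster and decreases $\Phi$ by at most $\Delta$.

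We claim that the pattern of a quiet iteration is critical, with certificate $(c_a)$. Step 1 gives the third condition in \eqref{eq:crit}. A point moving from $a$ to $b$ has $|y_j-c_a|\ge\eta/2$, so
\[
0\le|y_j-c_a|^2-|y_j-c_b|^2\le(2/\eta)^{q-2}\Delta\le\delta .
\]
On $\B$, the gradient of $\psi_{P'_a}$ is $q(q-1)N$-Lipschitz. The gradient step from $c_a$ with step size $1/(q(q-1)N)$ is a convex combination of points of $\B$, and it decreases $\psi_{P'_a}$ by at least $|G_{P'_a}(c_a)|^2/(2N)$. Hence
\begin{equation}\label{eq:grad}
|G_{P'_a}(c_a)|\le\sqrt{2N}\,\delta^2\le\delta.
\end{equation}
Since $G_{P_a}(c_a)=0$, this is the first condition. By (E4), each cluster therefore exchanges fewer than $4p$ points.

Next, every center moves by at most $K\delta^2$ in a quiet iteration. If $|P'_a|\ge2$, some point of $P'_a$ is at least $\theta/2$ from $c_a$, and the claim follows from \eqref{eq:stab} and \eqref{eq:grad}. Suppose instead that $P'_a=\{i\}\neq P_a$. Then $h=|y_i-c_a|\le\Delta^{1/q}<\eta/3$, so by \eqref{eq:far} the point $y_i$ did not move. Thus $P_a=\{i\}\cup A$, where $i\notin A$ and $1\le|A|<4p$. The points of $A$ are at least $\theta-h>h$ from $c_a$, and $|G_A(c_a)|=h^{q-1}$. By \eqref{eq:stab}, $|\cen(A)-y_i|\le3h<\theta$. This contradicts (E3), so this case does not occur.

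\emph{Step 3: no two consecutive iterations are quiet.} Otherwise, Lemma \ref{lem:epoch} gives a cluster taking three distinct values $A_0,A_1,A_2$. Let $c=\cen(A_1)$. By Step 2 and \eqref{eq:stab}, $|G_{A_t}(c)|\le\delta/2$ for each $t$. At most $8p$ points lie in some but not all of the three sets. By \eqref{eq:far} and Step 2, these points are at least $\eta/4$ from $c$.

Each such point singles out the one set that disagrees with the other two about it. Since the sets are distinct, two different sets are singled out, say by $i$ and $i'$. Subtract the sum $G$ of the third set from the sum of each of these two. The resulting signed sums contradict (E5).

Finally, at most $N$ iterations after the first discard a cluster, and at most $N/\Delta$ decrease $\Phi$ by more than $\Delta$. By Step 3, $T\le2(N+N/\Delta)+3\le\eps^{-Cq}$ for an absolute constant $C$. The last statement of the theorem follows with $\eps=\beta/Q$.
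\end{proof}

\subsection*{Proof of Theorem \ref{thm:mom}}

We keep the notation for patterns, and first treat the case left out of Lemma \ref{lem:pattern}.

\begin{lemma}\label{lem:two}
A given pattern with two vertices and $s$ edges is critical with probability at most $(K\delta)^{s/(4p)}$.
\end{lemma}

\begin{proof}
Let $c_a,c_b$ be a certificate. All $s$ points lie within $\delta/\eta$ of the bisector.

Suppose $s\ge p+1$. The projections of any $p+1$ of the points onto the bisector are affinely dependent, so one of these points lies within $K\delta$ of the affine hull of the other $p$. By \eqref{eq:small}, this has probability at most $K\delta$. There are $\lfloor s/(p+1)\rfloor\ge s/(4p)$ disjoint, and hence independent, groups of this size.

Suppose $2\le s\le p$, and number the edges $1,\dots,s$. Let $w_j=\sigma_{aj}|y_j-c_a|^{q-2}$, so that $|w_j|\ge1/K$. Along the direction of $c_b-c_a$, each $y_j-c_a$ has a component within $\delta/\eta$ of $|c_b-c_a|/2$. The equation at $a$ therefore gives $|\sum_jw_j|\le K\delta$, and then $|\sum_jw_j(y_j-y_1)|\le K\delta$. So $y_2$ lies within $K\delta$ of the affine hull of the other points. This has probability at most $K\delta$.
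\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
It suffices to find $C',D\ge1$, depending only on $q$ and $k$, such that
\begin{equation}\label{eq:tail}
\PP\big(T>Q^{C'}\eps^{-D}\big)\le Q^{C'}\eps^{(k+1)D}\qquad(0<\eps\le1/Q),
\end{equation}
since summing over $\eps=2^{-i}/Q$ then bounds $\E\,T^k$. For $p\ge p_0=\lceil(k+1)Cq\rceil$, this follows from Theorem \ref{thm:main}.

Let $p<p_0$. Put $\theta=\eps^8$, $\eta=\eps^{10q}$ and $\delta=\eta^{C_2}$. By Lemmas \ref{lem:pattern} and \ref{lem:two}, we can choose $C_2=C_2(q,p_0)$ so that every connected pattern with $s$ edges is critical with probability at most $(\eps/N^3)^s$. Different components involve different points, so the same bound holds for all patterns. Put $D=10q^2C_2$, so that $\delta^{-q}=\eps^{-D}$, and fix an integer $u\ge\max\{4p_0,(k+1)D\}$. Except with probability $3\eps^u$, no pattern with at least $u$ edges is critical, and no $u$ points lie within $\theta$ of a hyperplane. Assume this.

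Call disjoint nonempty sets $A,B$ a \emph{crowded pair} if a hyperplane weakly separates them and their centers are within $2\eta$. Let $X$ be the union of all crowded pairs. The height argument of Step 1, now with $w_j=|y_j-c|^{q-2}\ge|h_j-h|^{q-2}$, puts every point of a crowded pair within $2\eta+(2N\eta)^{1/(q-1)}\le\theta$ of the hyperplane. So a crowded pair has fewer than $u$ points.

By \eqref{eq:stab}, a crowded pair also satisfies $|G_A(\cen(B))|\le2qN\eta$. Given all other points, \eqref{eq:g} then confines any one point of $A$ to a set of diameter at most $2(4qN\eta)^{1/(q-1)}\le\theta$, which has probability at most $\eps$. The same holds for $B$. If $|X|>u^2$, there is a sequence of $u$ crowded pairs, each containing a point that lies in no earlier pair. There are at most $(2N+1)^{u^2}$ candidate sequences. Integrating over the new points in reverse order shows that each occurs with probability at most $\eps^u$. Except with further probability $(2N+1)^{u^2}\eps^u$, we thus have $|X|\le u^2$.

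Put $\ell=N^{u^2+2u}+1$, $\zeta=\delta/(2qN)$ and $\Delta=(\zeta/(2\ell))^q$. Suppose that $\ell$ consecutive iterations after the first all change the partition, discard nothing, and decrease $\Phi$ by at most $\Delta$ in total. By \eqref{eq:growth}, each center stays within $2\ell\Delta^{1/q}=\zeta$ of its position $c_a$ at the start of these iterations. Each of the $\ell$ partitions $P$ produced therefore satisfies
\[
|G_{P_a}(c_a)|\le\delta/2,\qquad |y_j-c_a|^2\le|y_j-c_b|^2+\delta\quad\text{for all }j\in P_a\text{ and all }b .
\]
Take two of these partitions that give the same labels to the points of $X$. If $j$ has label $a$ in the first and $b\ne a$ in the second, then $j\notin X$. Clusters $a$ and $b$ of the first partition are thus not crowded, and $|c_a-c_b|\ge2\eta-2\zeta\ge\eta$. So the pattern of differences is critical, and has fewer than $u$ edges.

There are at most $N^{u^2}$ labelings of $X$, and we have just shown that each is shared by at most $N^{2u}$ of the partitions. But the $\ell$ partitions are distinct, because $\Phi$ strictly decreases. This is a contradiction. Hence $T\le\ell(N+N/\Delta+1)+2\le Q^{C'}\delta^{-q}$, which proves \eqref{eq:tail}.
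\end{proof}

\subsection*{Proof of Corollary \ref{cor:total}}

Let $0<\xi<1$. Fix an index $j$ and disjoint nonempty sets $A,B$, named so that $j\notin B$. Condition on the points outside $B$. If the distances from $y_j$ to $\cen(A)$ and $\cen(B)$ differ by at most $2\xi$, then $\cen(B)$ lies within $2\xi$ of a fixed sphere of radius at most $1$. This set is covered by $2p(3/\xi)^{p-1}$ balls of radius $3\xi$, so by Lemma \ref{lem:center} it has probability at most $Q^{3p}\xi$. The probability that such a near tie exists for some $j,A,B$ is at most $3^NNQ^{3p}\xi$.

Letting $\xi\to0$, there are almost surely no ties. Near a final design, the assignment is therefore constant and \eqref{eq:obj} equals $\sum_a\psi_{P_a}(c_a)$. The final design is the unique minimizer of this sum.

Now take $\xi=\beta/(3^NNQ^{3p})$ and $\epsilon_{in}=2^{1-q}\xi^q/q$. By \eqref{eq:growth}, every computed center is within $\xi$ of the exact one. With probability at least $1-\beta$ there is no near tie, and by induction the two algorithms then make the same assignments. Theorem \ref{thm:main} and Proposition \ref{prop:work} give the total work. \qed

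\subsection*{Proof of Theorem \ref{thm:lower}}

We first build a slow threshold network, and then realize it by sample points.

\paragraph{The network.}
Let $\mu=1/4000$. In $\R^5$, let $\mathbf e_k$ be the standard basis vectors and $\mathbf 1$ the all-ones vector. Let $\mathbf U$ be the $5\times5$ tridiagonal matrix with $3$ on the diagonal and $1$ next to it. Define a matrix $\mathbf J$ by its columns, and a vector $\mathbf b$, as
\[
\mathbf J=\big[\,6\cdot\mathbf 1,\ \ \mathbf e_5,\ \ -6\cdot\mathbf 1-\mathbf e_5,\ \ 6\cdot\mathbf 1,\ \ \mathbf e_5\,\big],\qquad
\mathbf b=\big(\tfrac12,\,-1-\tfrac\mu2,\,-\tfrac12,\,-\tfrac12,\,-1-\tfrac\mu2\big)^T .
\]
Level $i=1,\dots,m$ has a state $s_i\in\{0,1\}^5$, initially zero. We fix $s_0=\mathbf 1$ and $s_{m+1}=\mathbf e_1$. In each step, all bits are updated at once, and $s_{ik}$ becomes $1$ exactly when the $k$-th entry of
\begin{equation}\label{eq:field}
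\phi_i=\mathbf b+\mathbf Us_i+(\mathbf Js_{i+1}-6\cdot\mathbf 1)+\mu\,\mathbf J^Ts_{i-1}
\end{equation}
is positive.

\begin{lemma}\label{lem:net}
The network changes in each of its first $5(2^m-1)$ steps, and all entries of \eqref{eq:field} along the run have absolute value at least $\mu/2$.
\end{lemma}

\begin{proof}
We show by induction on time that each $s_i$ consists of $x_i$ ones followed by zeros, and that $x_{i+1}\in\{2,5\}$ implies $x_i=5$.

The bracket in \eqref{eq:field} equals $-6\cdot\mathbf 1$ if $x_{i+1}\in\{0,3\}$, equals $0$ if $x_{i+1}\in\{1,4\}$, and equals $\mathbf e_5$ if $x_{i+1}\in\{2,5\}$. The last term has entries of absolute value at most $31\mu$, and its second and fifth entries equal $\mu s_{i-1,5}$.

If $x_{i+1}\in\{0,3\}$, all entries of $\phi_i$ are below $-1$, and $x_i$ is \emph{reset} to $0$. Otherwise, bits equal to $1$ have entries above $1$, and zero bits after the first zero have entries below $-1/4$. The first zero bit has an entry above $1/4$ if it is bit $1$, $3$ or $4$. If it is bit $2$ or $5$, its entry is $\mu(s_{i-1,5}-1/2)$. So without a reset, $x_i$ increases by one if $x_i\in\{0,2,3\}$, or if $x_i\in\{1,4\}$ and $x_{i-1}=5$, and otherwise stays the same. Level $i+1$ can be in state $2$ or $5$ after a step only if, before it, $x_i=5$ and $x_{i+1}\in\{1,4,5\}$. Level $i$ then remains at $5$. This completes the induction and proves the margin.

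Suppose level $i$ is at $0$ and is not reset. We claim that it first reaches $5$ after $\tau_i=5(2^i-1)$ steps. This is clear for $i=1$. For $i>1$, one step gives $x_i=1$ and $x_{i-1}=0$. After $\tau_{i-1}$ more steps, $x_{i-1}=5$. Three further steps give $x_i=4$ and $x_{i-1}=0$, and after another $\tau_{i-1}+1$ steps, $x_i=5$. Thus $\tau_i=2\tau_{i-1}+5$. Level $m$ is never reset, so the network reaches no fixed point before time $\tau_m$.
\end{proof}

\paragraph{Sites.}
Let $\varrho=\mu^{-1/q}$, which is at most $2$ for $q\ge12$, and put $R_i=\varrho^i$. Take an orthonormal basis $z,f_{01},\dots,f_{05},f_{11},\dots,f_{15}$ of $\R^{11}$, and read the first index of $f_{ik}$ modulo $2$. Define
\[
o_1=0,\qquad o_{i+1}=o_i+2R_iz\quad(1\le i\le m),\qquad u_{ik}=f_{ik}+z,\qquad v_{ik}=f_{ik}-z .
\]
Design point $i$ will stay near the site $o_i$. Note that $o_i+R_iu_{ik}=o_{i+1}+R_iv_{ik}$ is equidistant from $o_i$ and $o_{i+1}$.

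Let $\gamma=2000$. Since $\mathbf U\succeq I$, $\mu\gamma=1/2$ and $\|\mathbf J\|^2\le555$, a Schur complement shows that
\[
\Gamma=\begin{pmatrix}\mathbf U-\mu\gamma I&-\mathbf J^T/\varrho\\-\mathbf J/\varrho&\gamma I/\varrho^2\end{pmatrix}
\]
is positive definite. The vectors $u_{i1},\dots,u_{i5},v_{i-1,1},\dots,v_{i-1,5},z$ form a basis of $\R^{11}$. Let $S_i$ be the positive definite matrix whose bilinear form has Gram matrix $\operatorname{diag}(\Gamma,1)$ on this basis. The matrix $S_i$ depends only on the parity of $i$. Its eigenvalues do not depend on $i$, and they lie between two positive absolute constants.

\paragraph{Anchors and tokens.}
Let $\lambda_l$ and $a_{il}$, for $l=1,\dots,11$, be the eigenvalues and orthonormal eigenvectors of $S_i^{-1}$. If $q_0$ is large enough, the numbers
\[
w_l=\frac1{q-2}\Big(\lambda_l-\frac{\lambda_1+\dots+\lambda_{11}}{q+9}\Big)
\]
are positive. They sum to $(\lambda_1+\dots+\lambda_{11})/(q+9)$, so
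\begin{equation}\label{eq:hess}
\sum_lw_l\big(I+(q-2)a_{il}a_{il}^T\big)=S_i^{-1}.
\end{equation}
Choose radii $r_l$ with $r_l^{q-2}$ proportional to $w_l$ and $\max_lr_l=1/4$. The \emph{anchors} of site $i$ are $M$ copies of each of the $22$ points $o_i\pm R_ir_la_{il}$, where $M$ is chosen below. Their sum $G$ vanishes at $o_i$. By \eqref{eq:hess}, its derivative there is $-2^{(q-2)/2}MR_i^{q-2}(\kappa S_i)^{-1}$ for some $\kappa=\kappa(q)>0$.

For each bit $s_{ik}$ we add one \emph{token},
\[
y_{ik}=o_i+R_iu_{ik}-\frac{\kappa R_i}{2M}\,\beta_{ik}z,
\]
with constants $\beta_{ik}$ chosen below. A network state corresponds to the following partition. The anchors of site $i$ belong to cluster $i$. The token $y_{ik}$ belongs to cluster $i$ if $s_{ik}=1$, and to cluster $i+1$ otherwise.

\paragraph{Simulation.}
Rescale cluster $i$ about $o_i$ by $1/R_i$, divide its center equation by $M$, and apply the implicit function theorem in the parameter $1/M$. This gives the center
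\[
c_i=o_i+\frac{\kappa R_i}{M}S_i\Big(\sum_ls_{il}u_{il}+\varrho^{1-q}\sum_l(1-s_{i-1,l})v_{i-1,l}\Big)+O_q\Big(\frac{R_i}{M^2}\Big),
\]
where the first sum is absent for $i=m+1$. Expanding the squared distances and inserting the entries of $\Gamma$, we get
\begin{multline*}
\frac{M}{2\kappa R_i^2}\big(|y_{ik}-c_{i+1}|^2-|y_{ik}-c_i|^2\big)\\
=\beta_{ik}+\alpha_{ik}+\big[(\mathbf U-\mu\gamma I)s_i+\mu\mathbf J^Ts_{i-1}\big]_k+\big[\mathbf Js_{i+1}+\mu\gamma s_i\big]_k+O_q(1/M).
\end{multline*}
The first bracket comes from $c_i$ and the second from $c_{i+1}$. The numbers $\alpha_{ik}$ are bounded by an absolute constant, and depend neither on the state, nor on $M$, nor on the $\beta$'s. Set $\beta_{ik}=\mathbf b_k-6-\alpha_{ik}$. The right side is then the $k$-th entry of \eqref{eq:field} plus $O_q(1/M)$. The error terms are uniform in $i$ and $m$, because only boundedly many clusters occur up to similarity.

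Fix $M=M(q)$ large. By Lemma \ref{lem:net}, each token then prefers the one of $c_i,c_{i+1}$ that the network update prescribes, by a margin of $\Omega_q(R_i)$ in distance. For a token of level $i$, any site $o_h$ with $h\notin\{i,i+1\}$ is farther than $o_i$ by $\Omega(\max(R_i,R_h))$. The same holds for an anchor of site $i$ and any $h\ne i$. Since $|c_h-o_h|=O_q(R_h/M)$, these comparisons also hold for the centers. Started from the centers of the zero state, minimax clustering therefore reproduces the network, and takes at least $5(2^m-1)\ge2^m$ iterations.

\paragraph{Perturbation.}
Every assignment in this run is decided by a margin of $\Omega_q(1)$. Cluster $i$ has $O_q(1)$ points and radius $\Theta(R_i)$. By \eqref{eq:g}, moving each point by at most $\sigma\le1$ therefore moves each center by $O_q(\sigma)$. For a small enough $\sigma=\sigma(q)$, the run is unchanged.

The configuration has $N=22M(m+1)+5m$ points and diameter $O_q(\varrho^m)$. Scaling its $\sigma$-neighborhood into $\B$ proves the first two claims. Finally, perturb each point uniformly within the permitted ball. The resulting sample is $L$-regular with $L=O_q(4000^{m/q})$, so $Q=O_q(m\,4000^{m/q})$. Since $4000<2^{12}$, we have $Q\le2^{12m/q}$ for all large $m$, and hence $T\ge2^m\ge Q^{q/12}$. \qed

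\end{document}
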